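# A Group-Blind Link Subsidy Allocates Opportunities Near-Optimally in Large Professional Networks with Cheap Links

Claude

*Autonomous unpublished manuscript*

## Abstract

When professional networks form strategically, people with opportunities to spare link to one another, and those most in need are left out. Dwork, Hays, Hu, Immorlica and Perdomo (2025) showed that a platform facing two known and very unequal groups can do better by recommending cross-group links. We ask what the *best* policy is. We work in their model, with heterogeneous individuals, a small link cost $\gamma$ and a population of size at least $\gamma^{-5/2}$. We assume that opportunity counts are bounded, and that the average surplus and each person's chance of starting with nothing are bounded away from zero.

We give a subsidy rule that uses no information about anyone's privilege. Accepting a link is free, and requesting one is cheaper the more requests the recipient has herself sent. We measure outcomes by the probability of obtaining an opportunity, before link costs. In every pure equilibrium and for every $m$, the $m$ worst-off people do as well on average, up to $O(\sqrt\gamma)$, as under any recommendation or subsidy policy, even a fully informed one. One blind rule is thus near-optimal for efficiency and equity at once. The guarantee covers approximate pure equilibria, which we prove exist. The rule's trade-off between accuracy and subsidy is optimal in the worst case up to a constant factor. By contrast, blind recommendations cannot guarantee the worst-off any constant fraction of the optimum.

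## 1 Introduction

Many jobs are found through contacts, so the shape of a professional network affects both how many opportunities are used and who uses them. Online platforms influence that shape by making some connections easier than others.

Dwork et al. (2025) identified a source of inequality in such networks that requires no prejudice. A link is costly to both parties, so each will agree to it only if the other has enough to offer. People with few opportunities of their own therefore lack the leverage to reach people with many. Their remedy is to recommend, and thereby subsidize, links across groups. For two sufficiently unequal groups and a range of link costs, they prove that this raises welfare and lowers inequality relative to doing nothing.

That leaves the design problem open. How much can a platform achieve? Do efficiency and equity still agree at the optimum, and with more than two levels of privilege? Must the platform know who is privileged? The last question matters because privilege is hard to observe, and everyone would like to be treated as unprivileged.

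We answer these questions for large populations with cheap links, using the following *request rule*.

> Anyone may request a link to anyone. The recipient pays nothing. The sender pays the usual cost $\gamma$ if the recipient has sent no requests of her own. The price falls gradually to $\varepsilon\gamma$ as the recipient sends more.

The rule also gives everyone about $2/\varepsilon$ recommendations, whose identity is irrelevant.

Each part of the rule removes one obstacle. Free acceptance removes leverage: everyone faces the same offers at the same prices, and the people who take them are those most likely to go without. But links carry opportunities in both directions. A sender's own spare opportunities flow back to the people she contacted, who may have no use for them. This can waste half of the surplus.

The discount stops the backflow. Senders become cheap to contact, so other senders contact them in large numbers. Their surplus is then spread over many links, almost all of which lead to people in need.

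**Our contributions.** All results are for small $\gamma$ and large $n$. They assume bounded opportunity counts, and that the average surplus and each person's chance of starting with nothing are bounded away from zero. Equilibria are pure. Items 1–4 measure outcomes by the probability of obtaining an opportunity.

1. *A ceiling for all policies* (Theorem 4.1). No equilibrium of any recommendation or subsidy policy beats one explicit allocation, the *level allocation*, by more than $O(\sqrt\gamma)$. This holds for the average over the $m$ worst-off people, for every $m$ from $1$ to $n$.
2. *The request rule attains the ceiling* (Theorem 4.2, our main result). In every equilibrium, every individual is at most $O(\varepsilon)$ worse off than in the level allocation, and we may take $\varepsilon=\sqrt\gamma$. The same holds for approximate equilibria, which exist (Theorem 3.2).
3. *Simpler blind policies fail* (Propositions 4.4 and 4.5). Blind recommendations, however numerous, can give the worst-off an arbitrarily small fraction of the optimum. Free acceptance at a flat price matches the level allocation for half of the surplus, and the half is tight.
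4. *The subsidy has optimal order* (Theorem 5.2). The rule spends $O(1/\varepsilon)$ per person. On a fixed two-group population, even an informed platform must spend $\Omega(1/\varepsilon)$ per person to bring the worst-off within $\varepsilon$ of the ceiling.
5. *Net welfare* (Propositions 5.1 and 5.3). Senders bear costs, and we bound each person's utility net of them. If the platform can charge for all links, a self-financing version of the rule asymptotically matches every subsidy policy in total net utility. We do not claim optimality for minimum net utility.

**Related work.** The model is due to Dwork et al. (2024), who build on Calvó-Armengol and Jackson (2004). Dwork et al. (2025) added groups and recommendations, and theirs is the closest work to ours. They compare particular informed policies with one another, and they list asymmetric costs, many groups and imperfect knowledge of privilege as open directions. We know of no earlier optimality theorem over all subsidy policies in this model. Our ceiling uses a clique-counting argument from Dwork et al. (2024).

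Bolte et al. (2020) study how referrals and given homophily produce inequality. Calvó-Armengol (2004) studies the strategic formation of job contact networks. Angelis and Bramoullé (2026) show that dispersed search intensities harm matching in exogenous random networks. The same concavity makes the level allocation efficient here. Link subsidies chosen by a planner who knows the game are studied by Augustine et al. (2011) for network design, and by Dasaratha and Shah (2026) for games with complementarities.

Several ingredients are classical. Links paid for by the sender go back to Bala and Goyal (2000), and charging senders for access to Dwork and Naor (1992). Using a cost to make the needy identify themselves is the idea of Nichols and Zeckhauser (1982). A common price equalizes marginal values in Kelly (1997). Optimizing for all $m$ at once is the criterion of Goel and Meyerson (2006). Rounding a fractional stable outcome follows Nguyen and Vohra (2018), and our rounding is that of Beck and Fiala (1981). The ingredient we believe to be new is the discount based on the recipient's own requests, which makes undirected links carry opportunities in one direction.

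**Organization of the paper.** Section 2 defines the model and the rule. Section 3 gives the structure and existence of equilibria. Section 4 proves that the rule is near-optimal. Section 5 accounts for costs, and Section 6 discusses what remains open. Proofs not given in the text are in the appendix.

## 2 Model

**Opportunities.** Each individual $i\in[n]$ independently receives a random number $X_i$ of opportunities and can use one. Each may have a different distribution. Write
$$p_i=\Pr[X_i=0],\qquad \mu_i(d)=\mathbb E\min\{(X_i-1)_+,d\},\qquad \mu_i=\mu_i(\infty),\qquad M=\sum_i\mu_i .$$
We call $M$ the *surplus*. Throughout, we fix an integer $C\ge1$ and $\delta\in(0,1)$, and assume
$$X_i\le C+1\ \text{ and }\ p_i\ge\delta\ \text{ for all } i,\qquad M\ge\delta n. \tag{1}$$
An individual $\mu_i$ may be zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of "sufficiently small," depend only on $C$ and $\delta$.

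In a network $E$, individual $j$ has neighbors $N_j$ and degree $d_j$. She hands her spare opportunities to distinct neighbors chosen uniformly at random. A given neighbor receives one with probability $q_j=\mu_j(d_j)/d_j$, where we set $q_j=0$ if $d_j=0$. A new neighbor would receive one with probability $q_j^+=\mu_j(d_j+1)/(d_j+1)$. The *miss probability* and *inflow* of $i$ are
$$z_i=p_i\prod_{j\in N_i}(1-q_j),\qquad y_i=\sum_{j\in N_i}q_j .$$
Her utility $u_i$ is $1-z_i$ minus the link costs she bears. Without intervention, a link costs each endpoint $\gamma$.

**Objectives.** Let $W_m(E)$ be the average of the $m$ smallest values of $1-z_i$. Then $W_n$ measures efficiency, since it is the expected number of opportunities used per person. $W_1$ is the prospect of the worst-off person. The other values of $m$ interpolate between the two.

**Policies.** A *subsidy policy* sets a cost in $[0,\gamma]$ for each end of each link, so that adding a link raises neither endpoint's total cost by more than $\gamma$. The platform bears the rest. The costs may depend on anything, including all the distributions. A *recommendation policy*, as in Dwork et al. (2025), makes the links of a graph $Q$ free and leaves the others at full cost.

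Call a network *saturated* if
$$\min\{z_iq_j^+,\ z_jq_i^+\}\le2\gamma\qquad\text{for all non-adjacent } i\ne j .$$
Here $z_iq_j^+$ is the benefit to $i$ of a new link to $j$. Under any subsidy policy, a network in which no two people would both strictly gain by linking is saturated, with a factor of two to spare. This includes all pairwise stable networks and all defection-free pairwise Nash equilibria, the concept used by Dwork et al. (2025).

**The request rule.** The rule has an accuracy parameter $\varepsilon$ and a base price $P$. The platform recommends an arbitrary $k$-regular graph $Q$, where $k=2\lceil1/\varepsilon\rceil$. This serves only to rule out very small degrees. Each $i$ then sends requests to a set $R_i$ of $r_i$ others. A request to $j$ costs its sender $c_j=c(r_j)$, where
$$c(r)=\frac{\varepsilon P}{\min\{1,\ \varepsilon+Pr\}}\ \in[\varepsilon P,\,P]. \tag{2}$$
A free link never lowers the utility of the person who accepts it, so we take all recommendations and requests to be accepted. Thus $u_i=1-z_i-\sum_{j\in R_i}c_j$.

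With $P=\gamma$, our main case, this is a subsidy policy. It depends on neither the distributions nor $C$ and $\delta$.

A profile is an *$\eta$-equilibrium* if nobody gains more than $\eta c_j$ by sending or withdrawing a single request to any $j$. For $\eta<1$, this means that no request duplicates another link, and that
$$z_iq_j^+\le(1+\eta)c_j\qquad\text{for all non-adjacent } i\neq j, \tag{3}$$
$$\frac{z_iq_j}{1-q_j}\ge(1-\eta)c_j\qquad\text{for all } i \text{ and all } j\in R_i. \tag{4}$$
Every pure Nash equilibrium is a $0$-equilibrium, so our guarantees apply to these and to any refinement of them.

Whenever we analyze the rule, we assume that $\varepsilon$ is sufficiently small and that
$$P\le\varepsilon^2,\qquad n\ge\frac1{\varepsilon^3P},\qquad 0\le\eta\le\tfrac12 . \tag{5}$$
All degrees are then at least $k\ge C$. Hence $q_j=\mu_j/d_j$, $\ q_j\le(1+1/k)q_j^+$ and $\sum_iy_i=M$.

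## 3 Equilibrium properties

Equilibria of the request rule obey an approximate law of one price. Let $\bar z=\max_iz_i$ and $\theta=(1+\eta)(1+1/k)$. Call $j$ *fairly priced* if $q_j\le\theta c_j/\bar z$, and *underpriced* otherwise.

**Lemma 3.1.** *Assume (1) and (5). Consider a profile without duplicate requests that satisfies (3) and (4) for some prices $c_j\in[\varepsilon P,P]$. Then:*

*(a) $\bar z=\Omega(1)$, and $q_j=O(c_j)$ for every $j$.*

*(b) Each $j$ receives at most $4\mu_j/c_j$ requests. In particular, $|E|=O(n/(\varepsilon P))$.*

*(c) Only $O(\varepsilon^2n)$ individuals are underpriced.*

*(d) If $i$ sends a request to a fairly priced individual, then $z_i\ge e^{-O(\varepsilon+\eta)}\bar z$.*

Parts (c) and (d) show how the rule targets without information. Almost nobody is a bargain, and anyone willing to pay a fair price is almost as needy as the neediest person in the population.

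We next show that the equilibria we study exist.

**Theorem 3.2.** *Assume (1) and (5). For every $k$-regular $Q$, the request rule has an $\eta$-equilibrium with $\eta=O(\varepsilon)$.*

The tolerance is a fraction of the price of a single link. The proof finds an equilibrium with fractional links and rounds it, changing each person's situation by only a constant number of links.

## 4 Inequality analysis

We first find the best outcome a platform could hope for. We then show that the request rule reaches it and that simpler blind policies do not.

### 4.1 No subsidy policy substantially beats the level allocation.

A person whose inflow $y_i$ arrives over many weak links has miss probability close to $p_ie^{-y_i}$. Imagine pouring a total inflow $s$ into the population, always toward whoever is most likely to go without. This lowers the largest miss probability to the level $\lambda(s)$ defined by
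$$\sum_i\Big(\ln\frac{p_i}{\lambda(s)}\Big)_+=s .$$
Let $\lambda^*=\lambda(M)$. The *level allocation* is $z_i^*=\min\{p_i,\lambda^*\}$, and $W_m^*$ denotes its value of $W_m$. By (1), $\delta e^{-C}\le\lambda^*\le e^{-\delta}$.

**Theorem 4.1.** *Assume (1), and let $m\in[n]$.*

*(a) If $\gamma$ is sufficiently small and $n\ge1/\gamma$, every saturated network has $W_m\le W_m^*+O(\sqrt\gamma)$.*

*(b) Every network, saturated or not, has $(1-1/e)\,W_m\le W_m^*$.*

Sparse networks can beat the level allocation, because they send fewer duplicate opportunities to the same person. Part (a) says that subsidies cannot sustain this advantage when links are cheap.

### 4.2 The request rule attains the level allocation.

**Theorem 4.2.** *Assume (1) and (5). In every $\eta$-equilibrium of the request rule, every individual $i$ has*
$$z_i\le z_i^*+O(\varepsilon+\eta).$$

*Proof.* Let $A$ be the set of people who send a request to at least one fairly priced individual, and let $D=[n]\setminus A$. Members of $A$ are almost maximally needy by Lemma 3.1(d). The main step is to show that everyone else receives almost nothing:
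$$\sum_{j\in D}y_j=O(\varepsilon n). \tag{6}$$
We use two consequences of (2):
$$\frac1{c(r)}\le\frac1P+\frac r\varepsilon\quad(r\ge0),\qquad\qquad c(r)\le\varepsilon P+\frac\varepsilon r\quad(r\ge1). \tag{7}$$
Inflow reaches $D$ along three kinds of links.

*Recommended links.* By Lemma 3.1(a), these carry $O(nkP)=O(\varepsilon n)$ in total.

*Requests sent by $D$.* All of these go to underpriced individuals. By Lemma 3.1(c), the combined surplus of those individuals is $O(\varepsilon^2n)$, which bounds this inflow. By Lemma 3.1(b), it also gives
$$\sum_{j\in D}r_j=O\Big(\frac{\varepsilon^2n}{\varepsilon P}\Big)=O(\varepsilon n/P).$$

*Requests received by $D$.* By Lemma 3.1(b) and (7), the number of these is at most
$$\sum_{j\in D}\frac{4C}{c(r_j)}\le4C\sum_{j\in D}\Big(\frac1P+\frac{r_j}\varepsilon\Big)=O(n/P).$$
A request from $i$ brings its recipient an inflow of $q_i$. By Lemma 3.1(a) and (7), this is $O(\varepsilon P+\varepsilon/r_i)$. Summed over $O(n/P)$ requests, the first term contributes $O(\varepsilon n)$. The second contributes $O(\varepsilon)$ for each sender, because $i$ sends only $r_i$ requests. This proves (6).

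Since the total inflow is $M$, we get $\sum_{i\in A}y_i\ge M-O(\varepsilon n)$. For $i\in A$, Lemma 3.1(d) gives
$$y_i\le\ln(p_i/z_i)\le\ln(p_i/\bar z)+O(\varepsilon+\eta).$$
Therefore
$$\sum_i\big(\ln(p_i/\bar z)\big)_+\ge M-O((\varepsilon+\eta)n).$$
By Lemma A.1(b), $\bar z\le\lambda^*+O(\varepsilon+\eta)$. The theorem follows because $z_i\le\min\{p_i,\bar z\}$. ∎

**Corollary 4.3.** *Assume (1). Let $\gamma$ be sufficiently small and $n\ge\gamma^{-5/2}$. Run the request rule with $P=\gamma$ and $\varepsilon=\sqrt\gamma$. Then $O(\sqrt\gamma)$-equilibria exist, and each such equilibrium $E$ satisfies the following.*

*(a) $W_m(E)\ge W_m(E')-O(\sqrt\gamma)$ for every $m$ and every saturated $E'$. In particular, this holds for every equilibrium $E'$ of every subsidy policy.*

*(b) $W_m(E)\ge(1-1/e)\,W_m(E')-O(\sqrt\gamma)$ for every $m$ and every network $E'$.*

*(c) $\frac1n\sum_i|z_i-z_i^*|=O(\sqrt\gamma)$.*

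*Proof.* Existence is Theorem 3.2. Theorem 4.2 gives $W_m(E)\ge W_m^*-O(\sqrt\gamma)$, so (a) and (b) follow from Theorem 4.1. By (3), $E$ is itself saturated. Theorem 4.1(a) with $m=n$ then gives $\sum_i(z_i-z_i^*)\ge-O(\sqrt\gamma\,n)$. Together with Theorem 4.2, this proves (c). ∎

So in this regime there is asymptotically no trade-off between efficiency and equity in the allocation of opportunities. Knowing who is privileged improves neither.

For illustration, take the two groups of Dwork et al. (2025), each a constant fraction of the population. Members of the privileged green group $G$ have $p_i=g_0$, and members of the blue group $B$ have $p_i=b_0\ge g_0$. If $M\ge|B|\ln(b_0/g_0)$, the rule closes the gap between the groups as $\gamma\to0$. Otherwise it directs essentially the whole surplus to the blue group, including the blue group's own surplus.

### 4.3 Blind recommendations and flat prices fall short.

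Recommendations can spread opportunities evenly without information, but they cannot concentrate them where they are needed.

**Proposition 4.4.** *Let $\alpha\in(0,1/4]$ with $\alpha n$ an integer. There is a two-group population satisfying (1), with $C=1$ and $\delta=\alpha(1-\alpha)$, for which $W_1^*>1/2$ and the following holds. Fix any recommendation graph, place the groups on it uniformly at random, and select an equilibrium in any way. Then the expected value of $W_1$ is at most $\alpha$.*

*Proof.* Let $\alpha n$ blue individuals have $X_i=0$. Let the others have $X_i=0$ with probability $1/4$, $X_i=2$ with probability $\alpha$, and $X_i=1$ otherwise. Then $M=\alpha(1-\alpha)n$ and $\lambda^*=e^{-(1-\alpha)}\in(1/4,1/2)$.

Nobody keeps a costly link to a blue individual, so blues have only recommended links. A blue $i$ therefore has $1-z_i\le a_i$, where $a_i=\sum_{j:\,ij\in Q}\alpha/\deg_Q(j)$. The numbers $a_i$ do not depend on the placement, and $\sum_ia_i\le\alpha n$. So their average over the blue positions has expectation at most $\alpha$. ∎

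We next ask what free acceptance achieves by itself. The tight example is the following *reference population*, which we use again in Section 5. Half of the individuals are blue and half are green. Everyone has $X_i\le2$ and $\Pr[X_i=2]=1/4$. Blues have $p_i=3/4$ and greens have $p_i=1/8$. Here
$$M=n/4,\qquad\lambda^*=\tfrac34e^{-1/2}\approx0.455,\qquad\lambda(M/2)=\tfrac34e^{-1/4}\approx0.584 .$$

**Proposition 4.5.** *In the setting of Lemma 3.1, suppose the prices are any numbers with $\varepsilon P\le c_j\le c(r_j)$. Then*
$$\bar z\le\lambda(M/2)+O(\varepsilon+\eta).$$
*At the flat price $c_j=\varepsilon P$, the reference population has, for a suitable $Q$, a $0$-equilibrium with $\bar z\ge\lambda(M/2)-O(\varepsilon P)$.*

Taking $P=\gamma/\varepsilon$, with $\gamma\le\varepsilon^3$, gives the model in which the proposer of a link pays $\gamma$ and the recipient pays nothing. Dwork et al. (2025) asked how such asymmetric costs affect inequality. With the few recommendations $Q$ in place, they guarantee everyone approximately the level allocation for half of the surplus.

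The proposition is also a robustness statement. That guarantee survives if any set of people obtain discounts they have not earned.

## 5 Social welfare analysis

We now account for costs, starting with those borne by individuals.

**Proposition 5.1.** *Assume (1) and (5). In every $\eta$-equilibrium of the request rule, every $i$ has*
$$u_i\ge1-z_i^*\Big(1+\ln\frac{p_i}{z_i^*}\Big)-O(\varepsilon+\eta).$$

In particular, everyone's net utility is at least $1-(1+\delta)e^{-\delta}-O(\varepsilon+\eta)$. For small $\varepsilon$ and $\eta$ this is a positive constant, even for a person who never has an opportunity of her own. Such a person has utility zero on a platform that does not intervene.

Next consider the platform. With $P=\gamma$, Lemma 3.1(b) shows that the rule creates $O(n/(\varepsilon\gamma))$ links, so the total subsidy is $O(n/\varepsilon)$. This grows as the error shrinks, and the growth cannot be avoided.

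**Theorem 5.2.** *Let $\varepsilon$ be sufficiently small, $\gamma\le\varepsilon^2$ and $n\ge1/(\varepsilon\gamma)$. In the reference population, every saturated network with $W_1\ge W_1^*-\varepsilon$ has $\Omega(n/(\varepsilon\gamma))$ links. If all utilities are nonnegative, the platform therefore bears a cost of $\Omega(n/\varepsilon)$.*

The proof shows that any near-optimal policy must do what the discount does. It must give a constant fraction of the needy so many links that little of their surplus flows back to the privileged.

The theorem also limits informed recommendations. With at most $1/\gamma$ recommendations per person, an equilibrium has $O(n/\gamma)$ links. So in the reference population, $W_1$ stays a constant below the optimum however the recommendations are chosen.

Finally, suppose the platform can charge money for links, and individuals cannot link outside it. The rule can then pay for itself. In the *self-financing version*, the platform reimburses the cost $\gamma$ at both ends of every link and collects the prices (2) as fees. It returns the balance in equal lump sums, which individuals take as given.

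**Proposition 5.3.** *Assume (1). Let $\gamma$ be sufficiently small, $n\ge1/\gamma$, $\varepsilon=\gamma^{1/5}$, $P=\varepsilon^2$ and $\eta\le1/2$. In every $\eta$-equilibrium of the self-financing version, the balance is nonnegative and*
$$\frac1n\sum_iu_i\ge W_n^*-O(\gamma^{1/5}+\eta).$$

By Theorem 4.1(a), no equilibrium of a subsidy policy has average utility above $W_n^*+O(\sqrt\gamma)$, even if its subsidies are treated as free.

## 6 Discussion and future work

With cheap links and a large population, the efficient and the equitable allocation of opportunities coincide, and a platform can reach that allocation without knowing anyone's privilege. Several questions remain.

**Exact equilibria and dynamics.** We prove existence only for approximate pure equilibria. We do not know whether exact ones always exist, or whether natural dynamics converge. Any process that stops when (3) and (4) hold inherits our guarantees.

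**Farsighted users.** As in Dwork et al. (2024, 2025), individuals take the links chosen by others as given. A farsighted user might send requests only to lower her price and attract contacts. Proposition 4.5 limits the damage from unearned discounts, but it is not a full analysis of farsighted play.

**Minimum net utility.** The rule identifies need by having the needy bear a cost. An informed platform could spare them that cost. The best minimum net utility achievable by a blind policy is open.

**Unequal costs and values.** We keep the assumption that everyone values opportunities and effort alike. If requests are more burdensome for the unprivileged, willingness to send them no longer measures need alone.

## A Preliminaries

Write $Y_i=\ln(p_i/z_i)$ and $\Lambda=C/\delta$. In every network, $q_j\le\Pr[X_j\ge2]\le1-\delta$. Since $q\le\ln\frac1{1-q}\le\frac q{1-q}$, we have $y_i\le Y_i$ and
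$$\sum_iY_i=\sum_jd_j\ln\frac1{1-q_j},\qquad\text{where}\quad d_j\ln\frac1{1-q_j}\le\frac{\mu_j}{1-q_j}\le\Lambda. \tag{8}$$

**Lemma A.1.** *Assume (1).*

*(a) If $v\ge0$ and $\sum_iv_i\le M$, then the miss probabilities $p_ie^{-v_i}$ give $W_m\le W_m^*$ for every $m$.*

*(b) Let $s\in[M/2,M]$, $z\in(0,1]$ and $a\ge0$. If $\sum_i(\ln(p_i/z))_+\ge s-an$, then $z\le\lambda(s)+O(a)$.*

*Proof.* (a) The sum of the $m$ largest entries of a vector $z$ is $\min_t\,[mt+\sum_i(z_i-t)_+]$. So it suffices to show that, for each $t$, the level allocation minimizes $\sum_i(z_i-t)_+$.

Put $\psi(x)=(e^x-t)_+$, which is convex and nondecreasing. Put $x_i=\ln p_i-v_i$ and $x_i^*=\ln z_i^*$. Let $g_i$ and $g$ be the right derivatives of $\psi$ at $x_i^*$ and at $\ln\lambda^*$. If $p_i\ge\lambda^*$, then $g_i=g$. Otherwise $g_i\le g$ and $x_i\le x_i^*$. In both cases,
$$\psi(x_i)-\psi(x_i^*)\ge g_i(x_i-x_i^*)\ge g(x_i-x_i^*).$$
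The right-hand sides sum to $g(M-\sum_iv_i)\ge0$.

(b) The function $f(t)=\sum_i(t+\ln p_i)_+$ is convex, and $f(0)=0$. Let $t=\ln(1/z)$ and $t_s=\ln(1/\lambda(s))$, so that $t_s\le C+\ln(1/\delta)$. If $t\ge t_s$, there is nothing to prove. Otherwise $s-an\le f(t)\le(t/t_s)s$. Hence $z-\lambda(s)\le t_s-t\le t_s\,an/s=O(a)$. ∎

**Lemma A.2** (after Beck and Fiala). *Let each column of a real matrix $H$ have $\ell_1$-norm at most $t>0$, and let $x$ have entries in $[0,1]$. There is a $0/1$ vector $\hat x$ that agrees with $x$ on its integer entries and has $\|H(\hat x-x)\|_\infty\le t$.*

*Proof.* Let $F$ be the current set of fractional coordinates. Call a row heavy if its $\ell_1$-norm on $F$ exceeds $t$. If $F\neq\varnothing$, there are fewer than $|F|$ heavy rows. So we can move $x$ within the coordinates $F$, keeping the values of all heavy rows fixed, until another coordinate reaches $0$ or $1$. Repeat until $F$ is empty. A row changes in value only after it stops being heavy, and its net change from then on is at most $t$. ∎

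**Lemma A.3.** *Assume (1). Let $\gamma$ be sufficiently small and $n\ge1/\gamma$. For every saturated network there is a vector $v$ with $\sum_iv_i\le M+O(\sqrt\gamma\,n)$ such that, for all $i$,*
$$v_i\ge Y_i/2,\qquad v_i\ge\min\{Y_i,1\},\qquad p_ie^{-v_i}\le z_i+O(\sqrt\gamma).$$

*Proof.* Let $T=\{i:z_i<\sqrt\gamma\}$ and $U=\{j\notin T:q_j^+>2\sqrt\gamma\}$. By saturation, $U$ is a clique. Each $j\in U$ has $d_j+1<C/(2\sqrt\gamma)$. Hence $|U|\le C/(2\sqrt\gamma)=O(\sqrt\gamma\,n)$.

Every $j\notin T\cup U$ has $q_j\le2q_j^+\le4\sqrt\gamma$. So (8) gives
$$\sum_iY_i\le(1+8\sqrt\gamma)M+\Lambda|U|+\Lambda|T| .$$
Set $v_i=Y_i-\Lambda$ on $T$ and $v_i=Y_i$ elsewhere. This gives the bound on $\sum_iv_i$, and the other claims are immediate off $T$. On $T$ we have $Y_i>\ln(\delta/\sqrt\gamma)\ge2\Lambda$. So $v_i\ge Y_i/2\ge1$ and $p_ie^{-v_i}=e^\Lambda z_i\le e^\Lambda\sqrt\gamma$. ∎

## B Deferred proofs

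### B.1 Deferred proofs for Section 3

**Proof of Lemma 3.1.** (a) By (8), at least $n/2$ individuals have $Y_i\le2\Lambda$, and hence $z_i\ge z_0:=\delta e^{-2\Lambda}$. So $\bar z\ge z_0$.

Fix $j$. Suppose some such $i\ne j$ is not adjacent to $j$. Then (3) gives $q_j\le2q_j^+\le3c_j/z_0$. Otherwise $d_j\ge n/2-1$, and $q_j\le4C/n\le4C\varepsilon P\le4Cc_j$.

(b) By (a), $q_j\le1/2$. If $j$ receives a request, then (4) gives $q_j\ge c_j/4$, so $d_j=\mu_j/q_j\le4\mu_j/c_j$. Hence $|E|\le nk/2+4M/(\varepsilon P)=O(n/(\varepsilon P))$.

(c) Choose $i$ with $z_i=\bar z$. By (3), every $j\ne i$ not adjacent to $i$ is fairly priced. Each underpriced neighbor of $i$ has $q_j>\varepsilon P$, while $y_i\le Y_i\le\ln(1/z_0)$. So at most $1+\ln(1/z_0)/(\varepsilon P)$ individuals are underpriced. By (5), this is $O(\varepsilon^2n)$.

(d) If $j\in R_i$ is fairly priced, then (4) gives
$$z_i\ge(1-\eta)(1-q_j)\,c_j/q_j\ge(1-\eta)(1-q_j)\,\bar z/\theta .$$
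Both $q_j$ and $1/k$ are $O(\varepsilon)$, and $\eta\le1/2$. ∎

**Proof of Theorem 3.2.** *Step 1: a fractional equilibrium.* For each pair $\{i,j\}\notin Q$, take variables $x_{ij},x_{ji}\ge0$ with $s_{ij}:=x_{ij}+x_{ji}\le1$. On $Q$, set $s_{ij}=1$ and $x_{ij}=x_{ji}=0$. In this proof, unhatted symbols denote the fractional quantities
$$d_i=\sum_js_{ij},\quad r_i=\sum_jx_{ij},\quad q_i=\frac{\mu_i}{d_i},\quad y_i=\sum_js_{ij}q_j,\quad z_i=p_ie^{-y_i},\quad c_i=c(r_i).$$
Since $d_i\ge k$, the gains $g_{ij}(x)=z_iq_j-c_j$ are continuous in $x$.

Map $x$ to the set of feasible $x'$ that maximize $\sum g_{ij}(x)x'_{ij}$. This correspondence on a compact convex polytope has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x$. At that point,
$$x_{ij}>0\ \Rightarrow\ z_iq_j\ge c_j,\qquad\qquad s_{ij}<1\ \Rightarrow\ z_iq_j\le c_j. \tag{9}$$

Since $\sum_iy_i=M\le Cn$, at least $n/2$ individuals have $z_i\ge\delta e^{-2C}$. Fix $j$. Either $s_{ij}<1$ for one of these $i\neq j$, so that (9) applies, or $d_j\ge n/2-1$. As in Lemma 3.1(a), we conclude that $q_j\le Kc_j\le KP$ for a constant $K\ge1$.

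*Step 2: rounding.* Let $\alpha_{ij}=x_{ij}/s_{ij}$, with $\alpha_{ij}=1/2$ if $s_{ij}=0$. Apply Lemma A.2 to the variables $s_{ij}$ for unordered pairs outside $Q$, with three rows for each $i$:
$$\sum_js_{ij},\qquad\sum_js_{ij}\,\frac{q_j}{KP},\qquad\sum_js_{ij}\,\alpha_{ij}.$$
Each column has norm at most $2+2+1=5$. This selects the links.

For each selected pair $i<j$, now round $\alpha_{ij}$, keeping $\alpha_{ji}=1-\alpha_{ij}$. Use one row for each individual, recording the sum of her $\alpha$'s over her selected links. Each column has norm $2$. Let $i$ request $j$ when their pair is selected and $\alpha_{ij}$ is rounded to $1$.

Use hats for the resulting profile. It has no duplicate requests. Individual $i$ requests $j$ only if $x_{ij}>0$, and a pair is non-adjacent only if $s_{ij}<1$. Moreover,
$$|\hat d_i-d_i|\le5,\qquad|\hat r_i-r_i|\le7,\qquad\Big|\sum_{j\in\hat N_i}q_j-y_i\Big|\le5KP .$$

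*Step 3: verification.* Both $d_j$ and $\hat d_j$ are at least $k\ge2/\varepsilon$. So $\hat q_j$ and $\hat q_j^+$ are $(1\pm O(\varepsilon))q_j$. The function $\ln c(r)$ is Lipschitz with constant $P/\varepsilon\le\varepsilon$, so $\hat c_j=(1\pm O(\varepsilon))c_j$. Since $\hat q_j=O(P)$, we also have
$$|\hat Y_i-y_i|\le O(\varepsilon)(1+y_i). \tag{10}$$

Let $L=2+2\ln(2K)$. If $y_i\le L$, then (10) gives $\hat z_i=(1\pm O(\varepsilon))z_i$. So (9) yields both (3) and (4) for $i$, with $\eta=O(\varepsilon)$.

If $y_i>L$, then $z_i<1/K$. Thus $z_iq_j<c_j$ for all $j$, so $i$ sends no requests and (4) is vacuous. By (10), $\hat Y_i\ge y_i/2-1$, so $\hat z_i\le1/(2K)$. Hence $\hat z_i\hat q_j^+\le(1+O(\varepsilon))c_j/2\le\hat c_j$, which gives (3). ∎

### B.2 Deferred proofs for Section 4

**Proof of Theorem 4.1.** (a) Take $v$ from Lemma A.3. Since $M\ge\delta n$, there is $a=O(\sqrt\gamma)$, $a\ge 0$, such that $v'=v/(1+a)$ sums to at most $M$. We have $e^{-v'_i}-e^{-v_i}\le av_i'e^{-v_i'}\le a$. So $p_ie^{-v_i'}\le z_i+O(\sqrt\gamma)$ for every $i$. Now apply Lemma A.1(a) to $v'$.

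(b) A union bound gives $1-z_i\le1-p_i+p_i\min\{1,y_i\}$. Since $(1-1/e)\min\{1,y\}\le1-e^{-y}$, it follows that $(1-1/e)(1-z_i)\le1-p_ie^{-y_i}$. Also $\sum_iy_i=\sum_j\mu_j(d_j)\le M$. Now apply Lemma A.1(a) to $y$. ∎

**Proof of Proposition 4.5.** Define $A$ and $D$ as in the proof of Theorem 4.2. Recommended links bring $D$ an inflow of $O(\varepsilon n)$. Underpriced individuals supply $O(\varepsilon^2n)$ in total, which covers all requests sent by $D$. The remaining inflow to $D$ comes from requests sent by a fairly priced $i$ to some $j\in D$.

For such a request, fair pricing, (7) and (4) give
$$q_i\le\frac{\theta(\varepsilon P+\varepsilon/r_i)}{\bar z},\qquad q_j\ge\frac{(1-\eta)(1-q_j)\,\varepsilon P}{\bar z}.$$
Hence $q_i\le(1+O(\varepsilon+\eta))q_j+O(\varepsilon/r_i)$. The last terms sum to $O(\varepsilon n)$. The terms $q_j$ with $j$ underpriced sum to $O(\varepsilon^2n)$. If $j$ is fairly priced, then $i\in A$ and $q_j$ is part of $y_i$. Therefore
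$$\sum_{j\in D}y_j\le\sum_{i\in A}y_i+O((\varepsilon+\eta)n).$$
It follows that $\sum_{i\in A}y_i\ge M/2-O((\varepsilon+\eta)n)$. We finish as in Theorem 4.2, using Lemma A.1(b) with $s=M/2$.

For tightness, let $\zeta(d)=\frac34(1-\frac1{4d})^d$. This increases to $\lambda(M/2)$, with error $O(1/d)$. Let $d$ be the largest integer with $\zeta(d)/(4d)\ge\varepsilon P$. Then $d=\Theta(1/(\varepsilon P))$, so $k\le d\le n/2$.

Join the two groups by $d$ disjoint perfect matchings. Let $k$ of them form $Q$, and let blues request the remaining links. Blues have $z_i=\zeta(d)$, and greens have a smaller miss probability. Condition (4) holds with $\eta=0$ by the choice of $d$. So does (3), because
$$z_iq_j^+\le\frac{\zeta(d+1)}{4(d+1)}<\varepsilon P. \qquad∎$$

### B.3 Deferred proofs for Section 5

**Proof of Proposition 5.1.** By (4) and Lemma 3.1(a), individual $i$ pays at most
$$(1+O(\varepsilon+\eta))\,z_iy_i\le z_iY_i+O(\varepsilon+\eta),$$
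where we used $y_i\le Y_i$ and $z_iY_i\le1$. So $u_i\ge1-h(z_i)-O(\varepsilon+\eta)$, where $h(t)=t(1+\ln(p_i/t))$. The function $h$ is increasing on $(0,p_i]$. Its derivative $\ln(p_i/t)$ is $O(1)$ on $[z_i^*,p_i]$. The claim now follows from Theorem 4.2. ∎

**Proof of Theorem 5.2.** *Step 1: almost nothing is wasted.* Every blue has $z_i\le\lambda^*+\varepsilon$, and hence $Y_i\ge1/2-3\varepsilon$. Take $v$ from Lemma A.3. Then $v_i\ge1/2-3\varepsilon$ for each of the $n/2$ blues, while $\sum_iv_i\le n/4+O(\varepsilon n)$. So $\sum_Gv_i$ and $\sum_B(v_i-1/2)_+$ are both $O(\varepsilon n)$. Since $y_i\le Y_i\le2v_i$,
$$\sum_{i\in G}Y_i=O(\varepsilon n),\qquad\sum_{i\in B}(y_i-1)_+=O(\varepsilon n). \tag{11}$$

*Step 2: most greens have weak links.* A green with $z_i<1/16$ has $Y_i>\ln2$, so there are $O(\varepsilon n)$ such greens. The greens with $z_i\ge1/16$ and $q_i^+>32\gamma$ form a clique, by saturation. Their degrees are $O(1/\gamma)$, so they number $O(1/\gamma)=O(\varepsilon n)$.

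Let $G'$ consist of the remaining greens. Each $j\in G'$ has $d_j\ge1$ and $q_j\le64\gamma$, and passes on her whole surplus of $1/4$. So $G'$ supplies $n/8-O(\varepsilon n)$. By (11), only $O(\varepsilon n)$ of this goes to greens.

*Step 3: many blues have very high degree.* For a constant $K$ to be chosen, call a blue *diluted* if $d_i\ge1/(K\varepsilon\gamma)$. A link to an undiluted blue brings a green an inflow of more than $K\varepsilon\gamma/4$. By (11), there are $O(n/(K\gamma))$ such links. They therefore carry $O(n/K)$ from $G'$ to undiluted blues, with an implied constant independent of $K$.

Choose $K$ large and then $\varepsilon$ small. The diluted blues then have total inflow at least $n/16$. By the second bound in (11), there are at least $n/32$ of them. Hence $|E|\ge n/(64K\varepsilon\gamma)$.

Finally, individuals with nonnegative utility bear costs of at most $n$ in total. The platform bears at least $2\gamma|E|-n=\Omega(n/\varepsilon)$. ∎

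**Proof of Proposition 5.3.** The parameters satisfy (5). By Lemma 3.1(b), the reimbursements total
$$2\gamma|E|=O\Big(\frac{\gamma n}{\varepsilon P}\Big)=O(\varepsilon^2n).$$
The links carry a total flow of $M\ge\delta n$. Each carries $O(P)$, and the recommended ones together carry $O(\varepsilon n)$. So there are $\Omega(n/P)$ requests. Each raises at least $\varepsilon P$, so the fees total $\Omega(\varepsilon n)$. For small $\varepsilon$, this exceeds the reimbursements.

All money is returned to individuals, so $\sum_iu_i=\sum_i(1-z_i)-2\gamma|E|$. Theorem 4.2 completes the proof. ∎
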